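\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\centering\sffamily\normalsize}
\subsectionfont{\sffamily\normalsize}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\Large\sc An Elementary Proof of the Limit Theorems\\[2mm] for Cross-Component Registration}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\sf ABSTRACT}
\end{center}

\noindent
Cross-component registration estimates the time shifts between the components of multivariate functional data by least squares. Carroll, M\"uller and Kneip derived rates of convergence and normal limits for these estimates from empirical process theory. We give a proof that uses only calculus, the variance of a sum and the finite-dimensional central limit theorem. An integration by parts shows that the second derivative of the registration criterion has a finite second moment once it is integrated over the shift. The Cauchy--Schwarz inequality turns this into a uniform bound, from which the rate and the limit distribution each follow in a few lines. The rate comes as a moment inequality that holds for every sample size. The original statements need corrections to an inequality sign, to the domain of the moment conditions and to the bivariate variance formula, and we show that these are necessary.

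\medskip\noindent
KEY WORDS:\quad Asymptotic normality; Integration by parts; $M$-estimation; Multivariate functional data; Shift registration.

\section{Introduction}

When several curves are recorded for each subject, the same feature may appear earlier in one curve than in another. The pubertal growth spurt, for instance, reaches the legs before the trunk. Estimation of shifts between curves of a common shape is a classical problem \citep{hm90,glm07}. \citet{cmk21}, hereafter CMK, introduced a version in which the shifts belong to the components of a multivariate process and are shared by all subjects. Nonlinear deformations between components were studied later by \citet{cm23} and \citet{al26}.

The main theorem of CMK gives the rate of convergence and the limit distribution of the estimated shift vector, and it builds on their theorem for two components. As outlined in their Section 7, they establish weak convergence of the centered criterion to a Gaussian process and apply results from \citet{jm75}, \citet{vw96} and \citet{vdv98}. The standard theory for criteria of this kind proceeds through consistency, a maximal inequality obtained by chaining, a peeling argument for the rate, and a local quadratic expansion \citep[Theorems 5.23 and 5.52]{vdv98}. The familiar shortcuts do not apply directly. The criterion need not be convex, as required by \citet{hp11}. Taylor arguments in the tradition of \citet{cr46}, including the finite-sample versions of \citet{ku18}, need uniform control of the second derivative of the criterion near the target. Here that derivative involves point values of the differentiated curves, and their suprema need not have any moments.

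Our observation is that it is enough to control the second derivative in $\mathcal{L}^2$ with respect to the shift, and that an integration by parts gives this control from moments of the curves and their first derivatives. The expected squared $\mathcal{L}^2$-norm of a centered sum is an integral of variances, so no maximal inequality is needed. Weak convergence in function space, entropy, peeling and a separate consistency proof also drop out. The general devices involved are known. Bounding the supremum of a random field by integrated moments of its derivative is a form of Sobolev's inequality, familiar in likelihood theory; compare \citet{ih81} and \citet{yo11}. The comparison of criterion values that yields the rate is the ``basic inequality'' of \citet{vdg00}, and linearization through equicontinuity of the score follows \citet{hu67} and \citet{po85}. Our contribution is to show that identity \eqref{eq:parts} below reduces the results of CMK to the most elementary form of these devices. None of the works just cited is invoked in the proofs.

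Sections 2 and 3 recall the pairwise and the global shift estimates. Section 4 states the results and explains the corrections to the original formulation. Section 5 offers concluding remarks, and complete proofs are given in the Appendix.

\section{Bivariate Cross-Component Registration}

Let $(X_{i1},X_{i2})$, $i=1,\dots,n$, be independent copies of a bivariate process $(X_1,X_2)$ on $\T=[0,T]$. Curves are compared on a window $\I=[r_1,r_2]$ with $0<r_1<r_2<T$. The admissible shifts, those with $\I-\tau\subset\T$, form the interval $\Sh=[r_2-T,r_1]$, whose length is less than $T$. For $\tau\in\Sh$ put
\[
R_\tau(t)=X_1(t)-X_2(t-\tau),\qquad m(\tau)=\int_\I R_\tau(t)^2\,dt,
\]
and let $m_i$ be the version of $m$ for subject $i$. The population and sample criteria are
\[
\Lambda(\tau)=E\,m(\tau),\qquad L_n(\tau)=\frac1n\sum_{i=1}^n m_i(\tau).
\]
The target $\tau_0$ minimizes $\Lambda$ over $\Sh$. The estimate $\htau$ is any measurable minimizer of $L_n$ over $\Sh$, for example the smallest one.

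\section{General Cross-Component Registration}

For a process with $p\ge2$ components, apply Section 2 to each of the $q=p(p-1)/2$ pairs $(X_j,X_k)$ with $j<k$. This defines $m_{jk}$, $\Lambda_{jk}$, $\tau_{0,jk}$ and $\htau_{jk}$. We collect the shifts in $q$-vectors $\bm\tau_0$ and $\widehat{\bm\tau}$, and a star indicates that a final entry $0$ is appended.

If the components are shifted copies $X_j(t)=U(t-\theta_j)$ of a latent curve $U$, normalized by $\sum_j\theta_j=0$, then the pairwise shifts are $\theta_j-\theta_k$. Accordingly, let $\bm A$ be the $(q+1)\times p$ matrix with rows $(\bm e_j-\bm e_k)^T$, $j<k$, followed by $\bm 1^T=(1,\dots,1)$, where $\bm e_1,\dots,\bm e_p$ are the unit vectors. The global shift estimate and its target are
\[
\widehat{\bm\theta}=(\bm A^T\bm A)^{-1}\bm A^T\widehat{\bm\tau}^*,\qquad
\bm\theta_0=(\bm A^T\bm A)^{-1}\bm A^T\bm\tau_0^*.
\]
Under the model $\bm\tau_0^*=\bm A\bm\theta$ of CMK we have $\bm\theta_0=\bm\theta$. The results below hold whether or not this model is true.

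\section{Theoretical Results}

\subsection{Rates and Limit Distributions}

The analysis centers on the derivative of the process
\[
Z_n(\tau)=\sqrt n\,\{L_n(\tau)-\Lambda(\tau)\}.
\]
We use the conditions of CMK, with their labels and with the corrections explained in Section 4.2. Two of them concern the minimum of $\Lambda$.
\begin{itemize}
\item[(P1)] $\inf\{\Lambda(\tau):\tau\in\Sh,\ |\tau-\tau_0|>\varepsilon\}>\Lambda(\tau_0)$ for every $\varepsilon>0$.
\item[(P2)] For some $\eta>0$, $C>0$ and $\beta>1$, all $\tau\in\Sh$ with $|\tau-\tau_0|<\eta$ satisfy
\[
\Lambda(\tau)-\Lambda(\tau_0)\ge C|\tau-\tau_0|^\beta .
\]
\end{itemize}
The other three are imposed on each component $X_j$.
\begin{itemize}
\item[(A1)] The paths of $X_j$ have two continuous derivatives on $\T$.
\item[(A2)] $E\int_\T X_j(t)^4\,dt<\infty$.
\item[(A3)] $E\int_\T X_j'(t)^4\,dt<\infty$.
\end{itemize}
The limit variances of CMK contain $\Lambda''(\tau_0)$. As in their statements, the assertions about limit distributions therefore presuppose that this two-sided derivative exists, and with it that $\tau_0$ is interior to $\Sh$. The rates require neither. Below, $K$ denotes a finite constant that does not depend on $n$ and may differ between statements.

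\begin{lemma}\label{lem}
Under (A1)--(A3), $\Lambda$ is continuously differentiable with $\Lambda'=E\,m'$, and $E\{m'(\tau_0)^2\}<\infty$. There are random variables $B_n$ with $EB_n^2\le K$ such that, for all $\tau\in\Sh$,
\[
|Z_n'(\tau)|\le B_n,\qquad |Z_n'(\tau)-Z_n'(\tau_0)|\le B_n|\tau-\tau_0|^{1/2}.
\]
\end{lemma}

The first of these bounds gives the rate, and the second gives the limit distribution.

\begin{theorem}\label{thm1}
Under (P1), (P2) and (A1)--(A3), $E|\htau-\tau_0|^{2(\beta-1)}\le K/n$ for all $n$, and hence
\[
\htau-\tau_0=O_p\big(n^{-1/\{2(\beta-1)\}}\big).
\]
If $\beta=2$, then $\Lambda''(\tau_0)>0$ and
\begin{equation}\label{eq:lin}
\sqrt n\,(\htau-\tau_0)=-\frac{1}{\Lambda''(\tau_0)\sqrt n}\sum_{i=1}^n m_i'(\tau_0)+o_p(1).
\end{equation}
This converges in distribution to $\mathcal N(0,V)$, where
\begin{equation}\label{eq:V}
V=\frac{4}{\Lambda''(\tau_0)^2}\,E\bigg(\Big[\int_\I\{X_1(t)-X_2(t-\tau_0)\}X_2'(t-\tau_0)\,dt\Big]^2\bigg).
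\end{equation}
\end{theorem}

For the main theorem, let $\nabla\bm m_{\bm\tau_0}$ be the $q$-vector with entries $m_{jk}'(\tau_{0,jk})$, and let $\bm V_{\bm\tau_0}$ be the diagonal matrix with entries $\Lambda_{jk}''(\tau_{0,jk})$. These are the gradient of $\sum_{j<k}m_{jk}(\tau_{jk})$ and the Hessian of its expectation at $\bm\tau_0$.

\begin{theorem}\label{thm2}
Assume (A1)--(A3), and let (P1) and (P2) hold for every pair with exponent $\beta$. Then $E\|\widehat{\bm\theta}-\bm\theta_0\|^{2(\beta-1)}\le K/n$ for all $n$, and hence
\[
\widehat{\bm\theta}-\bm\theta_0=O_p\big(n^{-1/\{2(\beta-1)\}}\big).
\]
If $\beta=2$, then $\sqrt n\,(\widehat{\bm\theta}-\bm\theta_0)$ converges in distribution to $\mathcal N(\bm 0,\bm\Sigma_p)$, where
\[
\bm\Sigma_p=\frac1{p^2}\,\bm A^T\begin{pmatrix}\bm\Gamma&\bm 0\\ \bm 0^T&0\end{pmatrix}\bm A,\qquad
\bm\Gamma=\bm V_{\bm\tau_0}^{-1}E\big(\nabla\bm m_{\bm\tau_0}\nabla\bm m_{\bm\tau_0}^T\big)\bm V_{\bm\tau_0}^{-1}.
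\]
\end{theorem}

\subsection{Relation to the Original Statements}

These are Theorems 1 and 2 of CMK, in the arXiv text dated July 2020, with the moment inequalities added. Two of the adjustments are notational. Their (P1) is printed with the reverse inequality, which no minimizer can satisfy. Their vector $\bm m_{\bm\tau_0}$ is written in terms of $L_n$, and we take $n=1$ there, since a limit covariance cannot depend on $n$.

The other two adjustments concern assertions that are false as printed. First, their expression for $V$ has the integral outside the square in \eqref{eq:V}. Formula \eqref{eq:V} is the one implied by their covariance matrix $\bm\Sigma_p$ for $p=2$, and the following example separates the two.

\begin{example}
Let $X_1(t)=t+\xi$ and $X_2(t)=t$, where $\xi$ has mean $0$ and variance $\sigma^2>0$, and $-\xi$ takes values in $\Sh$. Then $m(\tau)=(r_2-r_1)(\xi+\tau)^2$, so $\tau_0=0$ and $\htau$ is minus the sample mean $\bar\xi$. The limit variance is $\sigma^2$, in agreement with \eqref{eq:V}. The printed expression equals $\sigma^2/(r_2-r_1)$.
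\end{example}

Second, their (A2) and (A3) integrate over $\I$ only, although the criterion evaluates $X_2$ on the shifted window. Moments on $\I$ alone do not give the rate.

\begin{example}
Take $\T=[0,5]$ and $\I=[3,4]$, so that $\Sh=[-1,3]$. Let
\[
X_1(t)=0,\qquad X_2(t)=\{1+t^2+\xi\,(3-t)_+^3\}^{1/2},
\]
where $P(\xi>x)=(7x)^{-3/2}$ for $x\ge1/7$, so that $E\xi=3/7$. The paths satisfy (A1) and are nonrandom on $\I$. Differentiation gives
\[
m'(\tau)=2\tau-7+\xi\{\tau_+^3-(\tau-1)_+^3\},\qquad 2\le m''(\tau)\le2+15\xi .
\]
Thus $\Lambda'(2)=0$ and $\Lambda''\ge2$, and (P1) and (P2) hold with $\tau_0=2$ and $\beta=2$. Since $L_n'(-1)=-9$ and $L_n'(3)=19\bar\xi-1>0$, the minimizer is interior and $L_n'(\htau)=0$. By the mean value theorem,
\[
7\,|\bar\xi-E\xi|=|L_n'(2)|\le(2+15\bar\xi)\,|\htau-2| .
\]
For this Pareto law, $n^{1/3}(\bar\xi-E\xi)$ converges in distribution to a nondegenerate stable law \citep[Section XVII.5]{fe71}. Hence $\sqrt n\,(\htau-\tau_0)$ is not bounded in probability.
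\end{example}

Integrating over $\T$ is the simplest repair. The conclusions of CMK also hold if one adds moments only near the window that is actually matched to $\I$.

\begin{proposition}\label{prop}
For each pair $j<k$, suppose that the moments in (A2) and (A3) are finite only for $X_j$ on $\I$ and for $X_k$ on a neighborhood of $\I-\tau_{0,jk}$ in $\T$. Then the $O_p$ rates and the limit distributions in Theorems \ref{thm1} and \ref{thm2} remain valid.
\end{proposition}

\section{Concluding Remarks}

The form of the registration criterion enters the argument in only one step, where it yields finite second moments for $\sup|m'|$ and for the $\mathcal L^2$-norm of $m''$. The rest applies to any smooth, integrable criterion on a compact interval with these two properties.

The Cauchy--Schwarz step does depend on the parameter being scalar. This is no restriction for cross-component registration, because the $p$ global shifts are linear combinations of separately estimated scalar shifts. Minimizing jointly over several warping parameters would call for more derivatives or higher moments. Like the theorems of CMK, ours concern fully observed curves and do not account for errors from presmoothing.

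\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
By (A1) we may differentiate twice under the integral sign:
\[
m'(\tau)=2\int_\I R_\tau(t)X_2'(t-\tau)\,dt,\qquad
m''(\tau)=2\int_\I\{X_2'(t-\tau)^2-R_\tau(t)X_2''(t-\tau)\}\,dt .
\]
Integrate the last term by parts, using $R_\tau'(t)=X_1'(t)-X_2'(t-\tau)$. The squared terms cancel, and
\begin{equation}\label{eq:parts}
m''(\tau)=2\int_\I X_1'(t)X_2'(t-\tau)\,dt-2\Big[R_\tau(t)X_2'(t-\tau)\Big]_{t=r_1}^{t=r_2}.
\end{equation}

Let $W$ be the largest of the four numbers $\sup_\T|X_j|$ and $(\int_\T X_j'^{\,2})^{1/2}$, $j=1,2$. Since $\sup_\T|X_j|\le T^{-1}\int_\T|X_j|+\int_\T|X_j'|$, H\"older's inequality with (A2) and (A3) gives $EW^4<\infty$. From $|R_\tau|\le2W$ and the Cauchy--Schwarz inequality we get $m\le4TW^2$, $|m'|\le4\sqrt T\,W^2$ and, by \eqref{eq:parts},
\[
|m''(\tau)|\le2W^2+4W\{|X_2'(r_1-\tau)|+|X_2'(r_2-\tau)|\}.
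\]
As functions of $\tau$, the two terms in braces each have $\mathcal L^2(\Sh)$-norm at most $W$. Therefore
\begin{equation}\label{eq:moments}
E\sup_{\Sh}m'^{\,2}\le16T\,EW^4<\infty,\qquad E\int_\Sh m''(s)^2\,ds\le(2\sqrt T+8)^2EW^4<\infty .
\end{equation}

By dominated convergence, $\Lambda$ is continuously differentiable with $\Lambda'=E\,m'$. By \eqref{eq:moments} and Fubini's theorem,
\[
Z_n'(\tau)-Z_n'(\tau_0)=\int_{\tau_0}^\tau H_n(s)\,ds,\qquad H_n(s)=\frac1{\sqrt n}\sum_{i=1}^n\{m_i''(s)-E\,m''(s)\},
\]
where $H_n(s)$ is defined for almost every $s$. With $D_n=(\int_\Sh H_n^2)^{1/2}$, the Cauchy--Schwarz inequality gives
\[
|Z_n'(\tau)-Z_n'(\tau_0)|\le D_n|\tau-\tau_0|^{1/2}.
\]
Both asserted bounds thus hold with $B_n=|Z_n'(\tau_0)|+(1+\sqrt T)D_n$. Finally, by independence,
\[
E\{Z_n'(\tau_0)^2\}=\var\{m'(\tau_0)\},\qquad ED_n^2=\int_\Sh\var\{m''(s)\}\,ds .
\]
These do not depend on $n$ and are finite by \eqref{eq:moments}.
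\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By (P1), $\Lambda(\tau)-\Lambda(\tau_0)$ is at least some $\delta>0$ when $|\tau-\tau_0|>\eta/2$. Since $|\tau-\tau_0|\le T$, the inequality in (P2) then holds on all of $\Sh$ with the constant $c=\min(C,\delta T^{-\beta})$. Using $L_n(\htau)\le L_n(\tau_0)$, the mean value theorem and Lemma \ref{lem},
\[
c\,|\htau-\tau_0|^\beta\le\Lambda(\htau)-\Lambda(\tau_0)\le\frac{Z_n(\tau_0)-Z_n(\htau)}{\sqrt n}\le\frac{B_n}{\sqrt n}\,|\htau-\tau_0| .
\]
Hence $|\htau-\tau_0|^{2(\beta-1)}\le B_n^2/(c^2n)$. Taking expectations gives the moment inequality, and Markov's inequality gives the rate.

Let $\beta=2$. As $\tau_0$ is an interior minimizer, $E\,m'(\tau_0)=\Lambda'(\tau_0)=0$, and (P2) with Taylor's formula gives $\Lambda''(\tau_0)\ge2C>0$. We have shown that $\htau-\tau_0=O_p(n^{-1/2})$. So with probability tending to one $\htau$ is interior and $L_n'(\htau)=0$, which says that
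\[
\sqrt n\,\Lambda'(\htau)=-Z_n'(\htau).
\]
By the definition of $\Lambda''(\tau_0)$, the left side is $\Lambda''(\tau_0)\sqrt n\,(\htau-\tau_0)+o_p(1)$. By Lemma \ref{lem}, the right side is $-Z_n'(\tau_0)+O_p(n^{-1/4})$. Since $Z_n'(\tau_0)=n^{-1/2}\sum_i m_i'(\tau_0)$, this proves \eqref{eq:lin}. The central limit theorem gives the normal limit with variance $E\{m'(\tau_0)^2\}/\Lambda''(\tau_0)^2$, which is \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $\bm A^T\bm A=\sum_{j<k}(\bm e_j-\bm e_k)(\bm e_j-\bm e_k)^T+\bm1\bm1^T=p\,\bm I_p$, so that
\begin{equation}\label{eq:theta}
\widehat{\bm\theta}-\bm\theta_0=p^{-1}\bm A^T(\widehat{\bm\tau}-\bm\tau_0)^* .
\end{equation}
Each coordinate is at most $\max_{j<k}|\htau_{jk}-\tau_{0,jk}|$ in absolute value. The moment inequality and the rate therefore follow from Theorem \ref{thm1}. For $\beta=2$, stacking \eqref{eq:lin} over the pairs gives
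\[
\sqrt n\,(\widehat{\bm\tau}-\bm\tau_0)=-\bm V_{\bm\tau_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla\bm m_{i,\bm\tau_0}+o_p(1).
\]
The summands are independent copies of $\nabla\bm m_{\bm\tau_0}$, which is centered and square integrable. By the multivariate central limit theorem the limit is $\mathcal N(\bm0,\bm\Gamma)$, and the linear map in \eqref{eq:theta} carries it to $\mathcal N(\bm0,\bm\Sigma_p)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
It suffices to treat one pair, say $(X_1,X_2)$. Choose $\varepsilon>0$ so small that, with $\Sh_0=\Sh\cap[\tau_0-\varepsilon,\tau_0+\varepsilon]$, the moments of $X_2$ are finite on $\I-\Sh_0$. The proofs of Lemma \ref{lem} and Theorem \ref{thm1} apply with $\Sh_0$ in place of $\Sh$, because they then involve $X_1$ only on $\I$ and $X_2$ only on $\I-\Sh_0$. It remains to show that, with probability tending to one, $\htau$ avoids the compact set $F=\{\tau\in\Sh:|\tau-\tau_0|\ge\varepsilon\}$.

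The variable $W$, formed over all of $\T$, is finite by (A1). Let $L_n^M$ and $\Lambda^M$ be the criteria for the truncated processes $X_j1\{W\le M\}$, which satisfy (A1)--(A3). Lemma \ref{lem} does not use that $\tau_0$ is a minimizer. Together with the law of large numbers at $\tau_0$, it shows that $\Lambda^M$ is continuous and that $L_n^M\to\Lambda^M$ uniformly on $\Sh$ in probability. As $M\to\infty$, $\Lambda^M$ increases to $\Lambda$. By (P1), the increasing open sets $\{\tau:\Lambda^M(\tau)>\Lambda(\tau_0)\}$ cover $F$, so one of them contains $F$. For that $M$ we have $\min_F\Lambda^M>\Lambda(\tau_0)$. Since $L_n\ge L_n^M$ and $L_n(\tau_0)\to\Lambda(\tau_0)$ in probability, it follows that $P\{\min_FL_n>L_n(\tau_0)\}\to1$.
\end{proof}

\end{document}
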